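# The least dimension of a memory manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen stabilisation turns a chaotic random network into a continuous memory by freezing some of its neurons, and the memory has one dimension per frozen neuron. We ask how low this dimension can be made by the best possible gate. For $N$ neurons with Gaussian couplings and any gain $g>1$, we prove that it is at least a positive fraction of $N$. This fraction tends to zero as $g\downarrow1$ and, unexpectedly, also as $g\to\infty$. At large gain, the least dimension of a manifold with bounded transients is $(1+o(1))N/(3\sqrt{2\pi}\,g)$. By comparison, the mean-field theory of a random gate requires all but $O(N/g)$ neurons to be frozen.

**Teaser.** Freezing a handful of neurons cannot make a large chaotic network into a memory, but freezing a small, well-chosen fraction can, however strong the chaos.

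## I. Introduction

Many quantities that animals hold in memory, such as eye position or accumulated evidence, have only one or two dimensions. A network that stores one of them needs an attracting curve or surface of fixed points, and such an object usually disappears when the couplings are perturbed.

Can and Krishnamurthy [1], building on [2], proposed frozen stabilisation as a way around this fragility. A state-dependent gate freezes part of a random network, and the static input from that part brings the rest to a halt. The fixed points form sheets whose dimension is the number of frozen neurons. With a random gate this is about $N/2$, and their mean-field theory predicts stability for $1<g\lesssim3.27$. The gate can also be learned [3]. How few neurons would it have to freeze if it knew the couplings, and could choose both the neurons and their values?

Earlier work bears on two special cases. When the selected neurons are independent of the couplings, mean-field theory gives a critical fraction, whether they are frozen [1] or driven [4]. When none is selected, one has the classical network of [5]. Kac–Rice calculations find exponentially many equilibria there, and indicate that they are unstable [6,7]; see also [8]. The saddle-point analysis of [9] expresses the complexity of the stable region as minus a relative entropy. A similar absence of stable equilibria occurs for isotropic Gaussian vector fields [10].

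An optimal gate searches over exponentially many subsets and a continuum of frozen values, so it can exploit very atypical states. We prove bounds that hold for all these choices at once, and at large gain we match them asymptotically.

## II. Memory sheets for an arbitrary gate

### A. Resting states

Consider the network

$$\dot h=\sigma(h)\odot G(h),\qquad G(h)=-h+J\phi(h),\qquad \phi(x)=\tanh(gx).\tag{1}$$

The entries of $J$ are independent $\mathcal N(0,1/N)$ variables. The gate $\sigma:\mathbb R^N\to\{0,1\}^N$ is arbitrary and may depend on $J$. We write "w.h.p." for "with probability tending to one as $N\to\infty$ at fixed $g$".

Let $F$ be a set of frozen neurons and $A$ its complement. We call $(F,h)$ a *resting state* if $G_i(h)=0$ for all $i\in A$. Its active Jacobian is

$$\mathcal D_{\rm a}=M-I,\qquad M=J_{AA}D,\qquad D=\operatorname{diag}(\phi'(h_i))_{i\in A}.\tag{2}$$

The state is *stable* if every eigenvalue of $\mathcal D_{\rm a}$ has negative real part. As in [1], a *sheet* consists of stable resting states in an open region where the gate freezes a fixed set $F$.

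Conversely, every stable state with $F\ne\emptyset$ gives a sheet for some gate. By the implicit function theorem it lies on an $|F|$-dimensional manifold of stable states, so we may assume $h\neq0$. Put $s_i=1$ on $A$ and $s_i=-1$ on $F$. The binary gate $\Theta(W\,\cdot)$ of [1], with $W=sh^T$, then freezes exactly $F$ near $h$. The least dimension of a sheet, over all gates, is therefore

$$k_N(g)=\min\{|F|\ge1:\ (F,h)\text{ is a stable resting state for some }h\}.$$

### B. The stability parameter

The mean-field criterion of [1] is $R<1$, where

$$R=\frac1N\sum_{i\in A}\phi'(h_i)^2.\tag{3}$$

It treats $D$ as independent of $J$, which we cannot do. Nevertheless, $R$ always governs the response to a random perturbation. Appendix A shows that for fixed $t$, w.h.p. and uniformly over all $(F,h)$,

$$\frac1N\|e^{t\mathcal D_{\rm a}}\|_{\rm HS}^2=\frac{|A|}N\,e^{-2t}I_0(2t\sqrt R)+o(1).\tag{4}$$

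Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm and $I_0$ is the modified Bessel function. The main term grows exponentially in $t$ when $R>1$.

## III. How many neurons must be frozen?

### A. A positive fraction at every chaotic gain

**Theorem 1.** *For every $g>1$ there is $d(g)>0$ such that, w.h.p., at every resting state with $|F|\le d(g)N$ the Jacobian $\mathcal D_{\rm a}$ has an eigenvalue with positive real part. In particular, $k_N(g)>d(g)N$.*

Thus no gate produces a sheet of dimension one, two, or even $o(N)$.

The threshold $g=1$ is sharp. At $h=0$, with a fixed active set of size $\mu N+O(1)$, the spectral radius of $M=gJ_{AA}$ tends to $g\sqrt\mu$ [11]. Hence, w.h.p.,

$$k_N(g)=1\quad(g<1),\qquad k_N(g)\le(1-g^{-2}+o(1))N\quad(g>1).\tag{5}$$

The proof of Theorem 1 has two parts. First, a resting state with few frozen neurons is an approximate equilibrium of the ungated network, and all such points have $R>1$. Second, we must exclude a gate that tunes the frozen values, perhaps to exponential precision, so that the eigenvalues become stable despite $R>1$. We show that this has probability $e^{-cN^2}$ at a given state, while $k$ frozen values supply only $e^{O(kN)}$ trials.

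### B. The sharp law at large gain

For Gaussian fields with variance of order one, $\langle\phi'^2\rangle$ grows in proportion to $g$. The criterion $R<1$ then allows only $O(N/g)$ neurons to stay active. An optimal gate reverses the proportions. Set

$$c_*=\frac1{3\sqrt{2\pi}}\approx0.133 .$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and all $g\ge g_0(\varepsilon)$, the following hold w.h.p.*

*(a) Some resting state with $1\le|F|\le(1+\varepsilon)c_*N/g$ satisfies $\|e^{t\mathcal D_{\rm a}}\|\le6g\,e^{-t/2}$ for all $t\ge0$.*

*(b) Every resting state with $|F|\le(1-\varepsilon)c_*N/g$ has $R>2$.*

By (4), for any fixed $K$, w.h.p. no state in (b) satisfies $\sup_t\|e^{t\mathcal D_{\rm a}}\|\le K$. So $c_*N/g$ is asymptotically the least dimension of a sheet whose transients stay bounded as the network grows.

Theorem 1, Eq. (5) and Theorem 2(a) also show that the cost of stabilisation is not monotone in the gain. The fraction $k_N(g)/N$ stays positive at each $g>1$ and tends to zero at both ends of that range.

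### C. Mechanism for the large-gain law

The following heuristic count, made rigorous in Appendices D and E, explains the constant. At large gain the active outputs are close to $\pm1$. There are $2^{|A|}$ sign patterns, and each is self-consistent with probability $2^{-|A|}$. These factors cancel, as in asymmetric binary networks [12].

Stability requires more than consistent signs. To keep $R$ bounded, almost no active field may lie within $\kappa=\log g/(4g)$ of zero. Emptying this gap has probability about $\exp(-\sqrt{2/\pi}\,\kappa N)$.

The gate has two resources with which to pay for the gap. Choosing $k\sim N/g$ neurons gives about $g^k$ possibilities. Choosing their outputs gives another $g^{k/2}$, because changing each output by $g^{-1/2}$ moves the fields by about $1/g$, the width of the nonlinearity. The balance

$$\tfrac32\,k\log g=\sqrt{2/\pi}\,\kappa N$$

gives $k=c_*N/g$.

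## IV. Discussion

The high dimension of the manifolds in [1] is unavoidable when neurons of an unstructured chaotic network are frozen. The upper limit on the gain, in contrast, comes from choosing the gate at random. A rank-one gate matrix matched to $J$ produces stable sheets at arbitrarily large gain with almost all neurons active.

Our results also separate two forms of freezing discussed in [1], since freezing a single *mode* always suffices. Suppose $\|J\|\le3$, and take $h^*=(L,\dots,L)$ with $L>3$ and $\phi'(L)\le1/6$. Let $n=G(h^*)/\|G(h^*)\|$. The flow $\dot h=(I-nn^T)G(h)$ fixes $h^*$ and conserves $n\cdot h$. Its Jacobian on $n^\perp$ is within $1/2$ of $-I$ in norm, so it has a line attractor. The self-stabilised network of [1] lies outside Theorem 1 for another reason: it rescales the outputs as well as freezing them.

Several questions remain. We have not proved that $k_N(g)/N$ converges, or found its order as $g\downarrow1$. Sheets with dimension between $d(g)N$ and $(1-\varepsilon)c_*N/g$ are not excluded if their transients diverge with $N$. Finally, Theorem 2(a) is an existence result. It gives neither an efficient way to learn the gate nor the size of the basin of attraction.

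## V. Materials and methods

**Uniform estimates:** Appendix A proves (4) and a determinant bound, simultaneously for all states.

**The positive fraction:** Appendix B treats approximate equilibria with a smoothed Kac–Rice integral. Appendix C excludes fine-tuned spectra and completes the proof of Theorem 1.

**The large-gain law:** Appendix D proves Theorem 2(b) by a first moment. Appendix E proves Theorem 2(a) by a second moment and a correction step.

---

# Supplementary Materials

## Appendix A: Uniform random-matrix estimates

An $m\times m$ standard Gaussian matrix has norm above $2\sqrt m+t$ with probability at most $e^{-t^2/2}$ [13]. We apply this to $J$, and to all its $m\times m$ submatrices with $t^2=8m\log(eN/m)$. A union bound gives, w.h.p.,

$$\|J\|\le3,\qquad \|J_{ST}\|^2\le24\,\frac mN\log\frac{eN}m\quad\text{whenever }|S|,|T|\le m\le N.\tag{A1}$$

All deterministic estimates below are made on this event.

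**Lemma 1.** *Fix $g,\beta,\eta>0$ and a real polynomial $p(z)=\sum p_lz^l$. W.h.p., for all $A$ and all diagonal $D$ with entries in $[0,g]$, the matrix $M=J_{AA}D$ and the number $R=\operatorname{tr}D^2/N$ satisfy*

$$\Big|\frac1N\|p(M)\|^2_{\rm HS}-\frac{|A|}N\sum_lp_l^2R^l\Big|\le\beta,\tag{A2}$$

*and, when $|A|=N$,*

$$\frac1N\log\det\big(\eta^2+(M-I)^T(M-I)\big)\le\eta+\log\max(1,R+\eta)+\beta.\tag{A3}$$

*Proof.* Consider the normalised squared norm and the normalised log-determinant. On the convex set $\{\|J\|\le3\}$, both are $CN^{-1/2}$-Lipschitz in $J$ for the Hilbert–Schmidt norm, and $C$-Lipschitz in $D$ for the operator norm. Composing them with the projection onto this set changes their means by $o(1)$. Gaussian concentration then bounds the probability of any fixed deviation by $e^{-cN^2}$. A net of pairs $(A,D)$ with fixed mesh has only $e^{O(N)}$ elements, so it suffices to estimate the means.

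Wick's formula gives $\mathbb E\operatorname{tr}M^a(M^T)^b=\delta_{ab}|A|R^a+O(1)$. Indeed, only non-crossing pairings of $J$ with $J^T$ contribute at order $N$, and the nested pairing is the only one. This proves (A2).

Next let $K$ be fixed, and let $X$ have independent centred entries with variance $s_j/N$ in column $j$. Distinct monomials in the determinant expansion are orthogonal, so

$$\mathbb E\det(K+X)^2=\sum_{|S|=|T|}\frac{|T|!}{N^{|T|}}\det(K_{S^cT^c})^2\prod_{j\in T}s_j.\tag{A4}$$

Take $s_j=\eta$. The inequality $l!/N^l\ge\eta^le^{-\eta N}$ and the Cauchy–Binet formula give

$$\det(\eta^2+K^TK)\le e^{\eta N}\,\mathbb E\det(K+X)^2.$$

Put $K=M-I$ and average over $J$. Apply (A4) again, now with fixed part $-I$ and $s_j=D_j^2+\eta$. This bounds the right side by $e^{\eta N}\sum_{l=0}^N(R+\eta)^l$. Jensen's inequality gives (A3). ∎

Equation (4) follows from (A2) by truncating the exponential series, since $\|M\|\le3g$.

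## Appendix B: Approximate equilibria

In this appendix $R(h)$ denotes (3) with all neurons active. The upper bound on $Z$ below is a smoothed counterpart of the relative-entropy formula in [9].

**Proposition 2.** *For $g>1$ there is $\delta>0$ such that, w.h.p., $\|G(h)\|\le\delta\sqrt N$ implies $R(h)>1+\delta$.*

*Proof.* Put $Q(h)=\|\phi(h)\|^2/N$ and $Q_0=(1-g^{-2})/4$. Since $\phi'=g(1-\phi^2)$, we have $R\ge g^2(1-2Q)$. Thus $R\le(1+g^2)/2$ implies $Q\ge Q_0$.

Let $C_\phi(\Delta)$ and $C_{\phi'}(\Delta)$ be the second moments of $\phi$ and $\phi'$ under $\mathcal N(0,\Delta)$. As $\phi$ is odd and nonlinear, the Gaussian Poincaré inequality is strict: $C_\phi<\Delta C_{\phi'}$. By compactness there is $0<b<\min(1,(g^2-1)/2)$ such that every $\Delta\in[Q_0,3]$ satisfies

$$|C_\phi(\Delta)-\Delta|\ge3b\quad\text{or}\quad C_{\phi'}(\Delta)\ge1+2b.\tag{B1}$$

Let $\gamma_\Delta$ be the density of $\mathcal N(0,\Delta I_N)$, and let $\Omega=\{R\le1+b\}$. For $0<\rho^2\le b$ define

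$$Z=\int_\Omega\gamma_{\rho^2}(G(h))\,dh,\qquad\text{so that}\qquad\mathbb EZ=\int_\Omega\gamma_{\rho^2+Q(h)}(h)\,dh .$$

Split $\Omega$ into $O(N)$ pieces by rounding $\rho^2+Q(h)$ up to a multiple $\Delta$ of $1/N$. On each piece the last integrand is at most $e^{1/(2Q_0)}\gamma_\Delta(h)$, and $|Q-\Delta|\le2b$. By (B1) and Hoeffding's inequality, the piece has $\gamma_\Delta$-measure at most $2e^{-2b^2N/g^4}$. Therefore, w.h.p.,

$$Z\le e^{-b^2N/g^4}.\tag{B2}$$

This rate does not depend on $\rho$.

For a small $\eta>0$, set $\rho=\eta^3$ and $\delta=\eta^4$. Suppose that $\|G(h^*)\|\le\delta\sqrt N$ and $R(h^*)\le1+\delta$. Let $K$ be the Jacobian of $G$ at $h^*$, and put $P=(\eta^2+K^TK)^{-1/2}$. Then $\|P\|\le1/\eta$ and $\|KP\|\le1$. By (A3) with $\beta=\eta$, we have $\det P\ge e^{-2\eta N}$. The substitution $h=h^*+\rho P\zeta$ gives

$$Z=\det P\;\mathbb E_\zeta\Big[\mathbf 1_\Omega(h)\exp\Big(\frac{\|\zeta\|^2}2-\frac{\|G(h)\|^2}{2\rho^2}\Big)\Big],$$

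where $\zeta$ is standard Gaussian.

With probability at least $1/2$, both $\|\zeta\|\le2\sqrt N$ and $\sum_i(P\zeta)_i^4\le12N/\eta^4$. On this event Taylor's theorem gives

$$\|G(h)\|/\rho\le\|\zeta\|+C\eta\sqrt N,\qquad R(h)\le1+C\eta^2,$$

with $C$ depending only on $g$. For small $\eta$ it follows that $Z\ge\frac12e^{-C'\eta N}$, contradicting (B2). ∎

## Appendix C: Fine-tuned spectra

**Proposition 3.** *Fix $g>1$ and $\delta>0$. There is $d>0$ such that, w.h.p., at every resting state with $|F|\le dN$ and $R\ge1+\delta$, the matrix $M$ has an eigenvalue with real part greater than one.*

We first deduce Theorem 1. Given a resting state $(F,h)$, put $\hat h=J\phi(h)$. This vector agrees with $h$ on $A$, so

$$\|G(\hat h)\|\le6\sqrt{|F|},\qquad \frac1N\sum_{i=1}^N\phi'(\hat h_i)^2\le R+\frac{g^2|F|}N.$$

If $|F|/N$ is small, Proposition 2 gives $R\ge1+\delta/2$, and Proposition 3 applies.

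We now prove Proposition 3. Constants depend only on $g$ and $\delta$.

### 1. Stable spectra occupy a small volume

The set $E=\{|z|\le1,\ \operatorname{Re}z\le(1+\delta)^{-1/2}\}$ is a proper convex subset of the unit disc. By the Schwarz lemma for its exterior conformal map, its logarithmic capacity is less than one. The capacity equals $\lim_l\min_q\sup_E|q|^{1/l}$, with the minimum over monic polynomials of degree $l$ [14].

Hence some monic $q$ has $\sup_E|q|<1$, and by symmetry we may take it real. Multiplying its powers by bounded powers of $z$ gives real monic polynomials $q_l$ of every degree $l$. Their coefficients are at most $C^l$, and for some $a>0$,

$$\sup_E|q_l|\le Ce^{-4al}.$$

Choose $\varepsilon>0$ with $1-5g^2\varepsilon\ge e^{-2a}$, and set $m=\lfloor\varepsilon N\rfloor$. By a finite covering, it suffices to treat $R\in[r^2,e^ar^2]$ for one fixed $r\ge\sqrt{1+\delta}$. Define

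$$\tilde q_l(z)=(e^ar)^lq_l\big(z/(e^ar)\big),\qquad \mathbf t(M)=\big(\operatorname{tr}\tilde q_l(M)\big)_{l=1}^m\in\mathbb R^m .$$

Fix $\beta>0$. Use Schur's inequality $\sum|\lambda_i|^{2L}\le\|M^L\|_{\rm HS}^2$ and (A2), with $L$ a large constant. W.h.p., each such $M$ has at most $2Ne^{-aL}\le\beta N$ eigenvalues of modulus greater than $e^ar$.

Suppose all eigenvalues have real part at most one. Then the remaining eigenvalues lie in $e^arE$, and together contribute at most $CN(re^{-3a})^l$ to $|t_l|$. Round the exceptional eigenvalues to a grid of mesh $e^{-Cm}$ in the disc $|z|\le3g$. It follows that $\mathbf t(M)$ lies in one of $e^{C\beta Nm}$ deterministic boxes with half-sides $CN(re^{-3a})^l$. The constants do not depend on $\beta$.

Let $\mathcal B$ be the union of these boxes with their sides doubled. For small enough $\beta$ and large $N$,

$$\operatorname{vol}\mathcal B\le(re^{-2a})^{m^2/2}.\tag{C1}$$

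### 2. The traces have a small density

Fix a deterministic pair $(F,h)$ with $h\ne0$ and $R\ge r^2-1/N$, and write $\phi=\phi(h)$. We claim that

$$\mathbb P\big(\mathbf t(M)\in\mathcal B\mid J\phi\big)\le e^{-am^2/2+O(N\log N)}.\tag{C2}$$

At least two active indices have $D_i\ge1$. One of them, which we label $1$, has $\phi_1^2\le\|\phi\|^2/2$. Let $M_0$ be $M$ with row $1$ set to zero. Let $\tilde D$ be the $N\times N$ diagonal matrix equal to $D$ on $A\setminus\{1\}$ and zero elsewhere. Define

$$x_1=D_1e_1,\qquad x_{l+1}=\tilde DJx_l,\qquad y_l=(Jx_l)_1 .$$

The vectors $x_l$ do not depend on row $1$ of $J$. The rank-one determinant formula gives, as power series,

$$\det(I-zM)=\det(I-zM_0)\Big(1-\sum_{l\ge1}y_lz^l\Big).$$

Taking logarithms shows that $t_l$ equals $ly_l$ plus a function of $y_1,\dots,y_{l-1}$ and the other rows. Given those rows and $J\phi$, the vector $y$ is Gaussian. Hence $\mathbf t$ has conditional density at most

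$$N^{m/2}\prod_{l=1}^m\Delta_l^{-1},\qquad\Delta_l=\operatorname{dist}\big(x_l,\operatorname{span}(\phi,x_1,\dots,x_{l-1})\big).\tag{C3}$$

Our choice of index gives $\Delta_1\ge1/2$.

To average (C3), reveal $J\phi,\tilde DJx_1,\tilde DJx_2,\dots$ in turn, as in the conditioning method of [15]. Given the past, $Y_l=\Delta_{l+1}/\Delta_l$ has the law of $\|\Pi\tilde D\xi/\sqrt N+w\|$. Here $\xi$ is standard Gaussian, $w$ is known, and $\Pi$ is a known orthogonal projection of corank at most $m$.

The eigenvalues $\mu_i$ of $\tilde D\Pi\tilde D$ lie in $[0,g^2]$ and sum to at least $NR-g^2(m+1)$. Put $\nu=\sum\mu_i/(2g^2)$. By concavity of the logarithm, conditionally on the past,

$$\mathbb Ee^{-uY_l^2}\le\prod_i(1+2u\mu_i/N)^{-1/2}\le(1+2ug^2/N)^{-\nu}.$$

Integrate against $u^{s-1}du/\Gamma(s)$. For integers $1\le s\le m$ this gives

$$\mathbb EY_l^{-2s}\le\big[2g^2(\nu-s)/N\big]^{-s}\le(r^2-5g^2\varepsilon)^{-s}\le(re^{-a})^{-2s}.$$

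Thus $\mathbb EY_l^{-s}\le(re^{-a})^{-s}$. Since $\prod_l\Delta_l^{-1}=\Delta_1^{-m}\prod_{l<m}Y_l^{-(m-l)}$, successive conditioning bounds the mean of (C3) by $e^{O(N\log N)}(re^{-a})^{-m^2/2}$. Multiplying by (C1) proves (C2).

### 3. Ranging over the frozen values

Fix $F$ with $|F|=k\le N/2$. Use the coordinates $x=(h_A,\phi(h_F))$ on

$$U=\{\|h_A\|\le4\sqrt N\}\times(-1,1)^F.$$

Every resting state has $\|h_A\|\le3\sqrt N$. Put $\rho=e^{-C_1N}$, and let $V$ be the volume of the set of $x\in U$ such that

$$R\ge r^2-1/N,\qquad\mathbf t(M)\in\mathcal B,\qquad\|G_A\|\le4g\rho .$$

The map $G_A$ is $4g$-Lipschitz in $x$, and $R$ and $\mathbf t$ are $e^{CN}$-Lipschitz. Choose $C_1$ large. If a resting state violates the proposition, then every point of $U$ within distance $\rho$ of it is counted. In that case $V\ge(\rho/\sqrt N)^N$.

For fixed $x$, the coordinates of $G_A$ are independent Gaussians with standard deviation $\|\phi\|/\sqrt N\ge\|x\|/(6N)$. Using $N-k-1$ of them,

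$$\mathbb P(\|G_A\|\le4g\rho)\le(CN\rho/\|x\|)^{N-k-1}.$$

The singularity at $x=0$ is integrable. Together with (C2), this gives

$$\mathbb EV\le\rho^{N-k-1}e^{-am^2/2+O(N\log N)}.$$

By Markov's inequality, $V\ge(\rho/\sqrt N)^N$ has probability at most

$$\exp\big(C_1N(k+1)-am^2/2+O(N\log N)\big).$$

For $d=\min(1/2,\,a\varepsilon^2/(4C_1))$, the sum over all $F$ with $|F|\le dN$ tends to zero. ∎

## Appendix D: Lower bound at large gain

In this appendix and the next, fix $\varepsilon\in(0,1/4)$ and put

$$\ell=\log g,\qquad\kappa=\ell/(4g),\qquad\theta=8\kappa .$$

Constants $C$ depend only on $\varepsilon$, and $o(1)$ refers to $N\to\infty$ followed by $g\to\infty$. It suffices to prove Theorem 2 with fixed multiples of $\varepsilon$ in place of $\varepsilon$. We use

$$ge^{-2g|x|}\le\phi'(x)\le4ge^{-2g|x|},\qquad1-|\phi(x)|\le\min\{\phi'(x)/g,\ 2e^{-2g|x|}\}.\tag{D1}$$

For $y\sim\mathcal N(0,1+o(1))$ and fixed $u>0$, we also have

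$$2\,\mathbb P(y\ge u\kappa)=1-\big(\tfrac32c_*u+o(1)\big)\ell/g.\tag{D2}$$

### 1. Rounding a resting state

Suppose $(F,h)$ is a resting state with $R\le2$ and $|F|\le cN/g$, where $c=(1-2\varepsilon)c_*$. On $A$, let $v_i\in\{\pm1\}$ be the sign of $h_i$. On $F$, let $v_i$ be $\phi(h_i)$ rounded towards zero to a multiple of $g^{-1/2}$. By (D1), the error $w=v-\phi(h)$ satisfies $\|w\|^2\le3N/g^2$.

For $i\in A$ put $y_i=v_i(Jv)_i=|h_i|+v_i(Jw)_i$. Define

$$S=\{i\in A:y_i\le2\theta\},\qquad T=F\cup\{i\in A:|h_i|\le\theta\},\qquad m=\max(|S|,|T|,N/g).$$

Outside $T$ we have $|w_i|\le2g^{-4}$. So (A1) gives, for every set $U$ with $|U|\le m$,

$$\|(Jw)_U\|^2\le C\,\frac{m\ell}N\cdot\frac N{g^2}+CNg^{-8}\le\frac{Cm\kappa^2}{\ell}.\tag{D3}$$

An index in $T\setminus(F\cup S)$ has $|(Jw)_i|>\theta$. Taking $U=T$ therefore gives $|T|\le|F|+|S|+Cm/\ell$. For large $g$ this implies $m\le2(|S|+N/g)$.

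Let $\kappa'=(1-\varepsilon)\kappa$. An active neuron with $|h_i|\le\kappa'$ has $\phi'(h_i)^2\ge g^{1+\varepsilon}$, so there are at most $2Ng^{-1-\varepsilon}$ of them. Moreover,

$$(\kappa'-y_i)_+\le(\kappa'-|h_i|)_++|(Jw)_i|,$$

and the left side vanishes outside $S$. Taking $U=S$ in (D3) gives

$$\frac1{\kappa^2}\sum_{i\in A}(\kappa'-y_i)_+^2\le\frac{C_2}\ell\Big(|S|+\frac Ng\Big).\tag{D4}$$

This condition involves only $J$ and the discrete data $(F,v)$.

### 2. Counting the rounded states

For fixed $(F,v)$, the $y_i$ are independent centred Gaussians with variance in $[1-1/g,1]$. Set

$$f(y)=\frac{C_2}{\sqrt\ell}\mathbf 1\{y\le2\theta\}-\frac{\sqrt\ell}{\kappa^2}(\kappa'-y)_+^2 .$$

Then (D4) says that $\sum_Af(y_i)\ge-C_2N/(g\sqrt\ell)$. Splitting the expectation at $\kappa'$ and $2\theta$ gives

$$\mathbb Ee^{f(y)}\le\mathbb P(y\ge\kappa')+C\theta\ell^{-1/2}+C\kappa\ell^{-1/4}.$$

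The number of choices of $(F,v_F)$ is at most

$$\sum_{k\le cN/g}\binom Nk(2\sqrt g+1)^k=\exp\Big[\big(\tfrac32c+o(1)\big)\frac{N\ell}g\Big],$$

and each has $2^{|A|}$ choices of $v_A$. By Markov's inequality and (D2), the probability that any $(F,v)$ satisfies (D4) is at most

$$\exp\Big[\frac{3N\ell}{2g}\big(c-(1-\varepsilon)c_*+o(1)\big)\Big].$$

For large $g$ this tends to zero with $N$, proving Theorem 2(b). ∎

## Appendix E: Construction at large gain

Let $c=(1+4\varepsilon)c_*$ and $B=\lfloor g^{1/2-\varepsilon}\rfloor$. Put $n=\lfloor cN/(gB)\rfloor$, $k=Bn$ and $d=k/N$.

Let $\mathcal V$ be the set of vectors with exactly $n$ entries of modulus $j/(2B)$ for each $j=1,\dots,B$, and all other entries of modulus one. They share the squared norm $QN$, with $1-d\le Q\le1$. For $|v_i|=1$ put $y_i=v_i(Jv)_i$, and call $i$ a *violation* if $y_i<(1+2\varepsilon)\kappa$.

### 1. A pattern with few violations

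We show that, w.h.p., some $v\in\mathcal V$ has at most $N^{2/3}$ violations. The overlap analysis is modelled on that of symmetric binary perceptrons [16]. Boosting a second-moment bound by concentration is an idea of Frieze [17].

Let $Z$ count the vectors with no violations. Let $\xi$ be standard Gaussian, and put $b=(1+2\varepsilon)\kappa/\sqrt Q$ and $p=\mathbb P(\xi\ge b)$. Then

$$\mathbb EZ=\binom Nk\frac{k!}{n!^B}\,2^k(2p)^{N-k}.$$

By (D2), for large $g$,

$$\frac{g}{N\ell}\log\mathbb EZ=\big(\tfrac32-\varepsilon\big)c-\tfrac32(1+2\varepsilon)c_*+o(1)>0 .$$

We claim that $\mathbb EZ^2\le\operatorname{poly}(N)(\mathbb EZ)^2$, where the polynomial may depend on $g$. The overlap $q=v\cdot v'/(QN)$ takes $O(B^2N)$ values, so we may treat one value at a time. Since $v'$ and $-v'$ have the same violations, we may assume $q\ge0$. Below, $\xi,\xi'$ are standard Gaussians with correlation $q$, and $\eta>0$ is a small absolute constant.

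**Overlaps $q>1-\eta$.** The diagonal contributes $\mathbb EZ$. Otherwise put $\tau^2=\|v-v'\|^2/N=2Q(1-q)$. At least $N/2$ indices have $v_i=v_i'=\pm1$.

Write $\xi'=q\xi+\sqrt{1-q^2}\,\zeta$, with $\zeta$ independent of $\xi$. If $b\le\xi\le b+\sqrt{1-q^2}$ and $\zeta<-1$, then $\xi'<b$. Since the rows of $J$ are independent, it follows that

$$\mathbb P(v'\text{ has no violation}\mid v\text{ has none})\le e^{-c_0\tau N}$$

for an absolute constant $c_0>0$.

Given $v$, at most $x_1N$ changed entries of $v'$ have modulus one, where $x_1=4\tau^2$. At most $x_2N$ have smaller modulus, where $x_2=\min(d,4B^2\tau^2)$. The number of possible $v'$ is therefore at most

$$\exp\big(N[x_1\log(2e/x_1)+x_2\log(2eB/x_2)]\big).$$

The first term in brackets is at most $c_0\tau/2$ if $\eta$ is small. The second is at most $2B\tau\sqrt d\,\log(2eB/d)=o(1)\tau$, because $B\sqrt d\le g^{-\varepsilon}$. So each such overlap contributes at most $\mathbb EZ\le(\mathbb EZ)^2$.

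**Overlaps $0\le q\le1-\eta$.** Define $f(x,\xi)=\mathbf 1\{x\xi\ge b\}/p$ for $|x|=1$, and $f(x,\xi)=1$ otherwise. Then $\mathbb EZ^2/(\mathbb EZ)^2$ is the average over pairs $v,v'$ of $\prod_i\mathbb E[f(v_i,\xi)f(v'_i,\xi')]$.

Let $\pi$ be the law of one coordinate of a uniform element of $\mathcal V$. The measure $\pi^{\otimes N}$ is constant on $\mathcal V$ and gives it mass at least $(N+1)^{-B-1}$. Hence, for any $\lambda\in[0,1]$, overlap $q$ contributes at most $\operatorname{poly}(N)(e^{-\lambda qQ}H)^N$ to the ratio, where

$$H=\mathbb E\big[f(X,\xi)f(X',\xi')e^{\lambda XX'}\big]\le(1+\lambda^2)\,\mathbb E[\Psi(\xi)\Psi(\xi')]+\lambda\,\mathbb E[\chi(\xi)\chi(\xi')].$$

Here $X,X'$ are independent samples from $\pi$, and

$$\Psi(\xi)=\mathbb E_Xf(X,\xi),\qquad\chi(\xi)=\mathbb E_X[Xf(X,\xi)].$$

The function $\Psi$ is even with mean one, and $\chi$ is odd. As $g\to\infty$ they converge in Gaussian $L^2$ to $1$ and $\operatorname{sgn}$ respectively. Their Hermite expansions give, uniformly in $q$,

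$$\mathbb E[\Psi(\xi)\Psi(\xi')]\le1+o(1)q^2,\qquad\mathbb E[\chi(\xi)\chi(\xi')]\le\tfrac2\pi\arcsin q+o(1)q .$$

By convexity, $\frac2\pi\arcsin q\le(1-2a)q$ on $[0,1-\eta]$ for some $a\in(0,1/2)$. With $\lambda=aq$,

$$\log H-\lambda qQ\le(-a^2+o(1))q^2\le0 .$$

This proves the claim, and so $\mathbb P(Z>0)\ge1/\operatorname{poly}(N)$.

The least number of violations over $\mathcal V$ changes by at most one when a row of $J$ is replaced. By the bounded-differences inequality, it deviates from its mean by $t$ with probability at most $2e^{-2t^2/N}$. Its mean is therefore $O(\sqrt{N\log N})$, and w.h.p. it is at most $N^{2/3}$.

### 2. Few fields lie near the gap

Put $m=N\ell^2/g$. Consider the vectors $v\in\mathcal V$ for which at most $N^{2/3}$ of the $y_i$ are negative and at least $m$ lie in $[0,2\theta]$. Up to a factor subexponential in $N$, their expected number is at most

$$|\mathcal V|\,2^{-(N-k)}\Big(\frac{eN}m\Big)^m(2\theta)^m\le e^{CN\ell/g}\,(4e/\ell)^m .$$

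For large $g$ this is exponentially small in $N$. Hence, w.h.p., the vector $v$ found above also satisfies

$$|T|\le2m,\qquad T=\{i:|v_i|=1,\ y_i\le2\theta\}.$$

### 3. From the pattern to a stable resting state

For $|v_i|=1$, set $b_i=(1+\varepsilon)\kappa$ if $i\in T$ and $b_i=\theta$ otherwise. Unless $i$ is a violation, $y_i\ge b_i+\varepsilon\kappa$. By Brouwer's theorem there is $u\in[-1,1]^N$ with

$$u_i=\begin{cases}v_i,&|v_i|<1,\\ v_i\,\phi\big(\max\{v_i(Ju)_i,\ b_i\}\big),&|v_i|=1.\end{cases}$$

All $|u_i|<1$, so we can define $h=\phi^{-1}(u)$. Let $F$ consist of the $k$ indices with $|v_i|<1$, together with the other indices for which $v_i(Ju)_i<b_i$. On the complement, $h_i=(Ju)_i$. Thus $(F,h)$ is an exact resting state.

To bound $|F|$, put $w=u-v$. By (D1), $|w_i|\le2g^{-(1+\varepsilon)/2}$ on $T$ and $|w_i|\le2g^{-4}$ elsewhere. For $|U|\le2m$, (A1) gives

$$\|(Jw)_U\|^2\le CN\ell^5g^{-3-\varepsilon}.$$

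So any set of at most $2m$ indices with $|(Jw)_i|\ge\varepsilon\kappa$ has size at most $CN\ell^3g^{-1-\varepsilon}$. This is less than $m$, so it bounds the total number of such indices. Each additional frozen index is either one of these or a violation. Therefore

$$|F|\le k+N^{2/3}+CN\ell^3g^{-1-\varepsilon}\le(1+5\varepsilon)c_*N/g .$$

Finally, (D1) gives $D_i\le4g^{(1-\varepsilon)/2}$ on $A\cap T$ and $D_i\le4g^{-3}$ on $A\setminus T$. By (A1), $\|J_{TT}\|\le C\ell^{3/2}g^{-1/2}$. Splitting into blocks, we obtain for large $g$

$$\|D^{1/2}J_{AA}D^{1/2}\|\le C\ell^{3/2}g^{-\varepsilon/2}+Cg^{-1}\le\tfrac12 .$$

For $j\ge1$ we have $M^j=J_{AA}D^{1/2}(D^{1/2}J_{AA}D^{1/2})^{j-1}D^{1/2}$, so $\|M^j\|\le6g\,2^{-j}$. Summing the exponential series gives $\|e^{t\mathcal D_{\rm a}}\|\le6g\,e^{-t/2}$. This proves Theorem 2(a). ∎
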